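# A PATH-FOLLOWING METHOD OF NEARLY OPTIMAL COMPLEXITY FOR A TRACKING PROBLEM GOVERNED BY AUTONOMOUS PARABOLIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of solving a control problem depends on the size of its discretization and on the number of iterations spent on the discrete problem. We reduce both for the quadratic tracking problem with finitely many rate-constrained Dirichlet controls, in a Lipschitz domain and with bounded measurable coefficients independent of time. Oliveira and Smirnov reached accuracy $\varepsilon$ with $O(\varepsilon^{-1})$ time steps and $O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ path-following iterations. We show that $O(\varepsilon^{-2/3})$ time steps and $O(\ln(1/\varepsilon))$ iterations suffice when the Newton corrector is replaced by a multilevel corrector of nearly linear cost. Given the coefficients of the discrete problem, the total number of real operations is $O(\varepsilon^{-2/3})$ up to logarithmic factors. The exponent $2/3$ is optimal for deterministic algorithms that access the target through linear functionals.

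*Mathematics Subject Classification.* Primary: 90C60, 49M25; Secondary: 65N55.

*Key words and phrases.* Tracking problem, parabolic equation, central path, multilevel method, complexity bounds.

## 1. INTRODUCTION

The temperature of a body is often steered by a few heaters on its surface, whose own temperatures can change only at a bounded rate. Following a prescribed temperature field is then a convex problem in a function space. Oliveira and Smirnov [10] proved that step controls with $N$ steps approximate its optimal value within $O(N^{-1})$. They deduced that the short-step path-following method finds an $\varepsilon$-optimal control in $O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ iterations. Each iteration solves a Newton system with $O(\varepsilon^{-1})$ unknowns.

We improve both results. The approximation error is $O(N^{-3/2})$, and this order is sharp. The same central path can be followed in $O(\ln(1/\varepsilon))$ iterations with a different corrector, which has nearly linear cost and solves no linear system. The resulting total work matches an information-based lower bound [16] up to logarithms.

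We treat the quadratic tracking functional. We assume that the coefficients are independent of time, which is the setting of the eigenfunction expansions presupposed in [10], and that the boundary is Lipschitz. The formal statement in [10] also allows time-dependent coefficients and specifies no boundary regularity; those further cases are not covered here. Our iteration bound concerns the modified method only.

The functional contains no control cost, and the standard bound for accelerated gradient methods is $O(\varepsilon^{-1/2})$ iterations [9]. Improved discretization estimates for such problems commonly use a structural condition on the adjoint state (see, e.g., [2]). We need no such condition. Weiser [18] proved linear convergence of path-following in function space for ordinary differential equations, under coercivity assumptions. Loisel's multigrid barrier method [8] solves elliptic problems in polylogarithmically many Newton steps, under smoothness and reverse Hölder hypotheses on the central path. Interior point methods for programs of small treewidth [3] have nearly linear cost, but polynomially many iterations.

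Our corrector is closest to subspace correction for variational inequalities, due to Kornhuber [5], Tai [15] and others. The idea of analysing such methods by nonlinear sign-preserving decompositions is Tai's. Park [12] extended it to two-level methods for fourth-order problems, and in [13] he obtained sharp mesh-dependent contraction factors for several multigrid methods. The decomposition constructed below follows the corrections made during a sweep. This makes the contraction factor independent of the mesh and of the barrier parameter.

Section 2 states the problem and Section 3 collects known facts. The method and the theorems appear in Section 4. Section 5 contains the lemmas and Section 6 the proofs of the theorems. Section 7 returns to the example of [10].

## 2. STATEMENT OF THE PROBLEM

We write $\langle\cdot|\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $\mathbb R^m$, and $(\cdot,\cdot)$ and $\|\cdot\|$ for those of $L_2$. Sobolev spaces are denoted by $W_2^s$. Let $\Omega$ be a bounded Lipschitz domain. After rescaling time we have $T=1$ and $Q_T=\Omega\times(0,1)$. Put
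$$V_2^{1,0}=C([0,1];L_2(\Omega))\cap L_2(0,1;W_2^1(\Omega)).$$

Let $C,c\in L_\infty(\Omega)$, with $\operatorname{ess\,inf}C>0$ and $c\ge0$. For $j=1,\dots,m$, fix $Q_j\in W_2^1(\Omega)\cap L_\infty(\Omega)$, $K_j>0$ and $q_j^0\in\mathbb R$. The problem is
$$
\begin{aligned}
&J(\eta)=\|\theta-\check\theta\|^2_{L_2(Q_T)}\to\min,\\
&\theta_t=\operatorname{div}(C\nabla\theta)-c\theta,\qquad \theta(\cdot,0)=\textstyle\sum_jQ_jq_j^0,\\
&\theta=\textstyle\sum_jQ_j(x)\,(q_j^0+q_j(t))\quad\text{on }\partial\Omega\times(0,1),\\
&q(t)=\textstyle\int_0^t\eta(s)\,ds,\qquad \|\eta_j\|_{L_\infty(0,1)}\le K_j .
\end{aligned}\tag{2.1}
$$
Solutions are understood in $V_2^{1,0}$, as in [6]. Let $\mathcal U$ be the set of admissible $\eta$. It is weakly compact in $L_2$, so the minimum $\hat J$ is attained. Let $\mathcal H_N$ be the space of $\mathbb R^m$-valued functions that are constant on each interval $[k\tau,(k+1)\tau)$, where $\tau=1/N$. Put $\mathcal U_N=\mathcal U\cap\mathcal H_N$.

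Denote by $\theta^0$ the state for $\eta=0$. As in [10], the target $\check\theta$ belongs to $V_2^{1,0}\cap L_\infty(Q_T)$. We let it range over a ball $\mathcal T$ of this space, centred at $\theta^0$, of arbitrary fixed positive radius. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the data and on $\mathcal T$. They do not depend on the particular target, on $N$, or on the parameters $\varepsilon,\mu,\kappa$ used below.

Set $\mathfrak a(u,v)=\int_\Omega(C\nabla u\cdot\nabla v+cuv)\,dx$. Let $A$ be the associated Dirichlet operator, with eigenvalues $\lambda_n>0$ and orthonormal eigenfunctions $\psi_n$. For $a\in\mathbb R^m$, let $Za\in W_2^1(\Omega)$ have the trace of $\sum_ja_jQ_j$ and be $\mathfrak a$-orthogonal to all functions with zero trace. It is bounded by the maximum principle.

Put $E=(\ker Z)^\perp$ and let $\Pi$ be the orthogonal projection onto $E$. The traces of the $Q_j$ may be linearly dependent. We only exclude the case $E=\{0\}$, in which $J$ is constant.

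Define $b_n\in E$ by $\langle b_n|a\rangle=(Za,\psi_n)$, and put $(Y_\lambda f)(t)=\lambda\int_0^te^{-\lambda(t-s)}f(s)\,ds$. Then $\theta=\theta^0+S\eta$, where
$$
(S\eta)(t)=Zq(t)-\int_0^te^{-(t-s)A}Z\eta(s)\,ds=\sum_n\big(Y_{\lambda_n}\langle b_n|q\rangle\big)(t)\,\psi_n. \tag{2.2}
$$
In particular, $S=S\Pi$ and $\|S\eta\|\lesssim\|q\|$. The energy inequality shows that $S\mathcal U$ is bounded in $L_2(0,1;W_2^1(\Omega))$.

## 3. BACKGROUND NOTES

**3.1. Function spaces.** For $\rho\in W_2^1(\Omega)$ and $0<\delta\le1$ we have
$$
\|\rho\|_{L_2(\partial\Omega)}^2\lesssim\|\rho\|\,\|\rho\|_{W_2^1},\qquad
\int_{\operatorname{dist}(x,\partial\Omega)<\delta}\rho^2\,dx\lesssim\delta\|\rho\|_{W_2^1}^2. \tag{3.1}
$$
Both follow from the one-dimensional Sobolev inequality in boundary charts (cf. [4, §1.5]).

Let $\nu\ge2$ be a power of two and put $h_l=\nu^{-l}$. The *cells of level $l$* are the intervals $[ih_l,(i+1)h_l]$. Let $P_l$ denote averaging over these cells, and put $D_l=P_l-P_{l-1}$, with $P_{-1}=0$. For $f\in L_2(0,1)$, let $f^{(k)}$ be its coefficients in the orthonormal basis $\sqrt2\cos\omega_kt$, where $\omega_k=(k-\frac12)\pi$.

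**Theorem 3.1** ([7, Ch. 1], [17, Ch. 2]). *If $f\in L_2(0,1)$ is extended by zero, then*
$$\|f\|_{W_2^{1/4}(\mathbb R)}^2\asymp\sum_{k\ge1}\omega_k^{1/2}|f^{(k)}|^2\asymp\sum_{l\ge0}h_l^{-1/2}\|D_lf\|^2 .$$

The last expression is the usual Haar norm with its dyadic levels grouped. By duality,
$$
\sum_k\omega_k^{-1/2}|f^{(k)}|^2\asymp\|f\|_-^2:=\sum_lh_l^{1/2}\|D_lf\|^2. \tag{3.2}
$$

**Theorem 3.2** ([1], [11]). *For real $f\in W_2^{5/4}(\mathbb R)$ one has $\||f|\|_{W_2^{5/4}}\lesssim\|f\|_{W_2^{5/4}}$.*

**3.2. Elementary vectors.** Write $a\sqsubseteq a'$ if every component of $a$ lies between $0$ and the corresponding component of $a'$. Let $a_1,\dots,a_R$ be all the unit vectors of $E$ whose supports are minimal under inclusion. If $E=\mathbb R^m$, these are the coordinate vectors and their negatives.

**Theorem 3.3** ([14]). *For every nonzero $a\in E$ there are $r$ and $\alpha>0$ such that $\alpha a_r\sqsubseteq a$.*

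Given $a\in E$, define successively $\alpha_r(a)$ as the largest $\alpha\ge0$ with $\alpha a_r\sqsubseteq a-\sum_{s<r}\alpha_s(a)a_s$. The remainders decrease in the order $\sqsubseteq$. By maximality, no positive multiple of any $a_r$ lies below the last remainder, so this remainder is zero. Thus
$$
a=\sum_r\alpha_r(a)a_r,\qquad \alpha_r(a)a_r\sqsubseteq a. \tag{3.3}
$$
Each $\alpha_r$ is built from linear combinations, positive parts and minima. Hence it is Lipschitz, and Theorem 3.2 gives
$$
\|\alpha_r\circ v\|_{W_2^{5/4}(\mathbb R)}\lesssim\|v\|_{W_2^{5/4}(\mathbb R)}\quad\text{for }E\text{-valued }v. \tag{3.4}
$$

**3.3. The central path.** Let $N=\nu^L$. Denote by $V_l$ the space of continuous functions $[0,1]\to E$ that are affine on the cells of level $l$ and vanish at $1$. The hat functions of this level are $\varphi_{l,i}(t)=\max\{0,1-|t/h_l-i|\}$, $0\le i<\nu^l$. For $p\in V_L$ and $\eta\in\mathcal H_N$ put
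$$
[p,\eta]=\tau\sum_{k=0}^{N-1}\langle p(k\tau)|\eta(k\tau)\rangle,\qquad \|p\|_V^2=\sum_{l=0}^Lh_l^{-1/2}\|D_lp'\|^2.
$$
Note that $\max|p|\le\|p\|_V$. The pairing identifies $X=\Pi\mathcal H_N$ with the dual of $V_L$. Let $\|\cdot\|_X$ be the dual norm, and define $B:V_L\to X$ by $[v,Bp]=(v,p)_V$.

Define $g\in V_L$ and $H:\mathcal H_N\to V_L$ by $[g,\zeta]=2(\theta^0-\check\theta,S\zeta)$ and $[H\eta,\zeta]=2(S\eta,S\zeta)$ for $\zeta\in\mathcal H_N$. Then
$$J(\eta)=J(0)+[g,\eta]+\tfrac12[H\eta,\eta]\quad\text{on }\mathcal H_N.$$
The central path consists of the minimizers of $J+\mu F$, $\mu>0$, where
$$F(\eta)=-\tau\sum_{k,j}\ln\big(1-\eta_j(k\tau)^2/K_j^2\big).$$
The controls on the path used in [10] lie on this curve.

Put $G_\mu(p)=\max_\eta(-[p,\eta]-\mu F(\eta))$. The maximum is attained at the control $\eta^{\mu,p}\in\mathcal U_N$ given by
$$
\eta_j^{\mu,p}(k\tau)=-\frac{K_j^2\,p_j(k\tau)}{\mu+\sqrt{\mu^2+K_j^2p_j(k\tau)^2}}. \tag{3.5}
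$$
The function $G_\mu$ is *separable convex*, by which we mean a sum of convex functions of the individual numbers $p_j(k\tau)$. Its gradient is $-\Pi\eta^{\mu,p}$, and its second derivative in a direction $w$ is $O(\mu^{-1}\max|w|^2)$. It is nonnegative, vanishes at $p=0$, and increases as $\mu\downarrow0$ to $G_0(p)=\tau\sum_{k,j}K_j|p_j(k\tau)|$. For $0<\mu\le1$,
$$
[p,\eta^{\mu,p}]+G_0(p)\le m\mu,\qquad G_0(p)-G_\mu(p)\le\mu G_0(p)+m\mu\ln(1/\mu). \tag{3.6}
$$
The first inequality follows from the optimality relation $|p_j|(K_j-|\eta_j|)=2\mu|\eta_j|/(K_j+|\eta_j|)$. For the second, test the maximum with $\eta_j=-(1-\mu)K_j\operatorname{sign}p_j$.

## 4. MAIN RESULTS

The assumptions of Section 2 are in force throughout.

**Theorem 4.1.** *There is a constant $c_0>0$ such that, for all $\check\theta\in\mathcal T$ and all $N\ge1$,*
$$0\le\min_{\mathcal U_N}J-\hat J\le c_0N^{-3/2}.$$

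The method has three parameters $\nu$, $\gamma>0$ and $\kappa\ge1$. Its corrector is based on the following procedure.

> **Table 1. The sweep.**
>
> **Input:** a separable convex function $\Psi:V_L\to\mathbb R$ with $\Psi(0)=0$. Set $u_{-1}=0$.
>
> **Level $l=0,\dots,L$:** For all $0\le i<\nu^l$ and $1\le r\le R$ put
> $$\Psi_{ir}(\alpha)=\Psi(u_{l-1}+\alpha\varphi_{l,i}a_r)-\Psi(u_{l-1})+\kappa h_l^{-3/2}\alpha^2,$$
> and find $\alpha_{ir}\ge0$ with $\Psi_{ir}(\alpha_{ir})\le\frac12\min_{\alpha\ge0}\Psi_{ir}(\alpha)$.
> Choose an index $r$ and a parity for which $\sum_i\Psi_{ir}(\alpha_{ir})$, taken over the $i$ of that parity, is least. Summing over the same $i$, set
> $$w_l=\textstyle\sum_i\alpha_{ir}\varphi_{l,i}a_r,\qquad u_l=u_{l-1}+w_l.$$
>
> **Output:** $u_L$.

> **Table 2. The path-following method.**
>
> **Initialization:** Take the least $N=\nu^L$, $L\ge1$, with $c_0N^{-3/2}<\varepsilon/2$. Set $\mu_0=1$, $p_0=0\in V_L$ and $\xi_0=0\in X$.
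>
> **Step $k$:** Set $\mu=\mu_{k+1}=\max\{\mu_k/2,\ \varepsilon/(4m)\}$. Let $u$ be the output of the sweep for
> $$\Psi(w)=[w,\xi_k]+G_\mu(p_k+w)-G_\mu(p_k).$$
> Set
> $$p_{k+1}=p_k+u,\qquad \xi_{k+1}=\xi_k+\gamma B(p_{k+1}-g-H\xi_k),\qquad\bar\eta=\eta^{\mu,p_{k+1}}.$$
>
> **Stop** and return $\bar\eta$ if $[g+H\bar\eta,\bar\eta]+G_0(g+H\bar\eta)\le\varepsilon/2$.

We count arithmetic operations, comparisons, square roots and logarithms of real numbers. As in [10], the evaluation of the spectral series is not counted. The input consists of $g$, that is, of $mN$ linear functionals of $\check\theta-\theta^0$, and of $O(N)$ numbers that determine $H$ (see (6.2)).

**Theorem 4.2.** *The parameters $\nu,\gamma,\kappa$ can be chosen independently of $\varepsilon$ and $\check\theta$ so that the following holds for all $\check\theta\in\mathcal T$ and $0<\varepsilon<1/4$. The method stops after*
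$$O(\ln(1/\varepsilon))$$
*iterations and returns $\bar\eta\in\mathcal U_N$ with $0\le J(\bar\eta)-\hat J<\varepsilon$. Here $N=O(\varepsilon^{-2/3})$, and the total number of operations is*
$$O\big(\varepsilon^{-2/3}\ln^2(1/\varepsilon)\ln\ln(1/\varepsilon)\big).$$

**Theorem 4.3.** *There is $c_*>0$ such that the following statements hold for every $k\ge1$.*

1. *For every linear space $\mathcal H\subset L_2((0,1),\mathbb R^m)$ of dimension at most $k$, some target in $\mathcal T$ satisfies $\inf_{\mathcal H}J-\hat J\ge c_*k^{-3/2}$.*
2. *Suppose a deterministic algorithm returns a control $\eta$ after evaluating at most $k$ linear functionals of the target, possibly chosen adaptively. Then $J(\eta)-\hat J\ge c_*k^{-3/2}$ for some target in $\mathcal T$.*

Thus the order in Theorem 4.1 is sharp. The method uses the optimal order $\varepsilon^{-2/3}$ of information, and its work exceeds this only by logarithmic factors.

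## 5. AUXILIARY LEMMAS

The first two lemmas identify the norm generated by the parabolic equation.

**Lemma 5.1.** *For $\Lambda\ge1$, $a\in E$ and $\rho\in W_2^1(\Omega)$,*
$$
\sum_n\frac{\lambda_n^2\langle b_n|a\rangle^2}{(\lambda_n+\Lambda)^2}\asymp\Lambda^{-1/2}|a|^2, \tag{5.1}
$$
$$
\sum_n\frac{\lambda_n|b_n|\,|(\rho,\psi_n)|}{\lambda_n+\Lambda}\lesssim\Lambda^{-1/2}\|\rho\|_{W_2^1}. \tag{5.2}
$$

*Proof.* Put $\chi=\max\{0,1-\Lambda^{1/2}\operatorname{dist}(\cdot,\partial\Omega)\}$. By (3.1),
$$
\|\chi\rho\|\lesssim\Lambda^{-1/4}\|\rho\|_{W_2^1},\qquad\|\chi\rho\|_{W_2^1}\lesssim\Lambda^{1/4}\|\rho\|_{W_2^1}. \tag{5.3}
$$
The left side of (5.1) equals $\|v\|^2$, where $v=Za-\Lambda(A+\Lambda)^{-1}Za$. The function $v$ minimizes $\mathfrak a(v,v)+\Lambda\|v\|^2$ among functions with the trace of $Za$. Comparison with $\chi Za$ gives
$$\mathfrak a(v,v)+\Lambda\|v\|^2\lesssim\Lambda^{1/2}|a|^2,$$
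and hence the upper bound in (5.1). The map from $a$ to the trace of $Za$ is injective on $E$. Therefore (3.1) gives
$$|a|^2\lesssim\|v\|\,\|v\|_{W_2^1}\lesssim\Lambda^{1/4}|a|\,\|v\|,$$
which is the lower bound.

We also have $\mathfrak a(Za-v,Za-v)\lesssim\Lambda^{1/2}|a|^2$. Summing over an orthonormal basis of $E$, we obtain
$$
\sum_n\frac{\lambda_n|b_n|^2}{(\lambda_n+\Lambda)^2}\lesssim\Lambda^{-3/2}. \tag{5.4}
$$
Write $\rho=\chi\rho+\rho_0$. The function $\rho_0$ has zero trace, so (5.3) gives $\sum_n\lambda_n(\rho_0,\psi_n)^2\lesssim\Lambda^{1/2}\|\rho\|_{W_2^1}^2$. Now (5.2) follows from the Cauchy–Schwarz inequality, using (5.1) and (5.3) for $\chi\rho$, and (5.4) for $\rho_0$. □

**Lemma 5.2.** *There are $c_1,c_2>0$, independent of $N$, such that*
$$c_1\|\xi\|_X^2\le[H\xi,\xi]\le c_2\|\xi\|_X^2\quad\text{for all }\xi\in X.$$

*Proof.* If $v\in W_2^1(0,1)$ and $v(1)=0$, then $Y_\lambda^*(v-v'/\lambda)=v$. The functions $v-v'/\lambda$ exhaust $L_2(0,1)$. Moreover,
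$$\|v-v'/\lambda\|^2=\|v\|^2+\lambda^{-2}\|v'\|^2+\lambda^{-1}v(0)^2,$$
and this lies between $\|v\|^2+\lambda^{-2}\|v'\|^2$ and twice that quantity. By duality, uniformly in $\lambda$,
$$\|Y_\lambda f\|^2\asymp\sum_k\frac{\lambda^2}{(\lambda+\omega_k)^2}|f^{(k)}|^2.$$
Put $q(t)=\int_0^t\xi$. From (2.2), (5.1) and (3.2) we get $\|S\xi\|\asymp\|q\|_-$.

Let $\bar q$ equal $q((k+1)\tau)$ on $[k\tau,(k+1)\tau)$. Summation by parts gives $[p,\xi]=-(p',\bar q)$, so $\|\xi\|_X=\|\bar q\|_-$. It remains to compare $\|q\|_-$ with $\|\bar q\|_-$.

Since $q$ is piecewise affine and $q(0)=0$, we have $\|\bar q\|\asymp\|q\|\asymp\|P_{L+1}q\|$. Hence
$$
\tau^{1/4}\|\bar q\|\lesssim\min\{\|q\|_-,\|\bar q\|_-\}. \tag{5.5}
$$
The integral of $\bar q-q$ over a cell of level $l\le L$ is $\tau/2$ times the increment of $q$ over that cell. Thus $\|P_l(\bar q-q)\|^2\lesssim(\tau/h_l)\|\bar q\|^2$, and
$$\|\bar q-q\|_-^2\lesssim\Big(\sum_{l\le L}\tau h_l^{-1/2}+\tau^{1/2}\Big)\|\bar q\|^2\lesssim\tau^{1/2}\|\bar q\|^2.$$
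Together with (5.5), this proves $\|q\|_-\asymp\|\bar q\|_-$. □

The next three lemmas concern the sweep. In them, a continuous function on $[0,1]$ that vanishes at $1$ is extended evenly to $[-1,1]$ and by zero to $\mathbb R$. Theorem 3.1, applied to the derivative, gives $\|v\|_{W_2^{5/4}(\mathbb R)}\lesssim\|v\|_V$ for $v\in V_L$.

For a function $U$ extended in this way, let $o_{l,i}(U)$ be its uniform distance from the affine functions on $[(i-4)h_l,(i+4)h_l]$. Put
$$|U|_l^2=\sum_{I\text{ of level }l}\max_I|U|^2,\qquad O_l(U)^2=\sum_{i\in\mathbb Z}o_{l,i}(U)^2.$$
Both $|\cdot|_l$ and $O_l$ are seminorms, and
$$
O_l(U)\le3|U|_l,\qquad |U|_l\le|U|_{l+1}\le\nu^{1/2}|U|_l. \tag{5.6}
$$
We shall use two further inequalities:
$$
\sum_lh_l^{-3/2}O_l(U)^2\lesssim\|U\|_{W_2^{5/4}}^2,\qquad
\Big\|\sum_{l=0}^Lw_l\Big\|_V^2\lesssim\sum_{l=0}^Lh_l^{-3/2}|w_l|_l^2\quad(w_l\in V_l). \tag{5.7}
$$
For the first, note that the squared uniform error of affine interpolation on an interval $I$ is at most $\iint_{I\times I}|U'(s)-U'(t)|^2\,ds\,dt$. Summing over $i$ and $l$ produces the kernel
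$$\sum_{l:\,8h_l\ge|s-t|}h_l^{-3/2}\lesssim|s-t|^{-3/2}$$
of the $W_2^{1/4}$ seminorm. For the second, note that $D_kw_l'=0$ for $k>l$, while for $k\le l$
$$h_k^{-1/4}\|D_kw_l'\|\lesssim\nu^{-(l-k)/4}h_l^{-3/4}|w_l|_l .$$
Young's inequality for sequences finishes the argument.

**Lemma 5.3.** *Let $U\ge0$ be a scalar function as above and let $l\ge0$. Let $s_i=s_{-i}\ge0$ satisfy $s_is_{i+1}=0$ for all $i$. Then there is an even continuous function $f$, affine on the cells of level $l$, such that $0\le f\le U$ and:*

1. *if $f(ih_l)>0$, then $f((i\pm1)h_l)\ge s_{i\pm1}$;*
2. *$|U-f|_l^2\le c_3\big(O_l(U)^2+\sum_is_i^2\big)$, with an absolute constant $c_3$.*

*Proof.* Write $U_i=U(ih_l)$ and $o_i=o_{l,i}(U)$. Let $\delta_i$ be the largest error of the piecewise affine interpolant of $U$ on the two cells adjacent to $ih_l$. Then $\delta_{i'}\le2o_i$ whenever $|i'-i|\le2$.

Define the nodal values $f_i$ in two stages:

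- Put $f_i^0=0$ if $U_{i'}<\delta_{i'}$ for some $i'$ with $|i'-i|\le1$. Otherwise put $f_i^0=U_i-\delta_i$.
- Put $f_i=0$ if $f^0_{i'}<s_{i'}$ for $i'=i-1$ or $i'=i+1$. Otherwise put $f_i=f_i^0$.

On each cell, either both values $f_i^0$ vanish or both satisfy $0\le f_i^0\le U_i-\delta_i$. Hence $0\le f\le U$.

Suppose that $f_i>0$, $i'=i\pm1$ and $s_{i'}>0$. Then $s_{i'-1}=s_{i'+1}=0$, so $f_{i'}=f_{i'}^0\ge s_{i'}$. This proves (1).

If $f_i\ne U_i-\delta_i$, the two rules provide an index $i'$ with $|i'-i|\le2$ and $U_{i'}\le\delta_{i'}+s_{i-1}+s_{i+1}$. Since $U\ge0$ and $i'$ is the midpoint of $i$ and $2i'-i$,
$$U_i\le U_i+U_{2i'-i}\le2U_{i'}+4o_i\le8o_i+2(s_{i-1}+s_{i+1}).$$
So in every case $0\le U_i-f_i\le8o_i+2(s_{i-1}+s_{i+1})$. On the cell $[ih_l,(i+1)h_l]$, the function $U-f$ exceeds the larger of its two endpoint values by at most $\delta_i$. Squaring and summing gives (2). □

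**Lemma 5.4.** *Let $\nu$ be sufficiently large, depending only on $E$. Let $w_l,u_l$ be produced by a sweep, and let $v\in V_L$. Then there are $z_l\in V_l$, with $z_L=v$ and $z_{-1}=0$, such that the functions $y_l=z_l-u_{l-1}$ and $e_l=z_l-z_{l-1}$ have these properties:*

1. *$e_l(t)\sqsubseteq y_l(t)$ for all $t$ and $0\le l\le L$;*
2. *for $l<L$, no component of $y_l$ takes both signs on a cell of level $l$;*
3. *$\sum_lh_l^{-3/2}|e_l|_l^2\lesssim\|v\|_V^2+\sum_lh_l^{-3/2}|w_l|_l^2$.*

*Proof.* Let $\sigma$ be the least modulus of a nonzero component of $a_1,\dots,a_R$. We construct $z_l$ for $l=L-1,\dots,0$. Given $z_{l+1}$, apply Lemma 5.3 for each $r$ to
$$U_r=\alpha_r\circ y_{l+1},\qquad s_i=|w_l(ih_l)|/\sigma .$$
The condition $s_is_{i+1}=0$ holds because $w_l$ uses nodes of one parity only. Call the resulting functions $f_r$, and set $z_l=u_l+\sum_rf_ra_r$. By (3.3),
$$
e_{l+1}=\sum_r(U_r-f_r)a_r,\qquad y_l=w_l+\sum_rf_ra_r. \tag{5.8}
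$$
Since $0\le f_r\le U_r$, property (1) holds at level $l+1$. At level $0$ it holds because $e_0=y_0$.

To prove (2), take a cell of level $l$ with endpoints $t,t'$, labelled so that $w_l(t)=0$. Fix a component $j$. If $(y_l)_j(t)=0$ there is nothing to prove, so by symmetry let $(y_l)_j(t)>0$. Then $f_r(t)>0$ and $(a_r)_j>0$ for some $r$.

Inside the cell we have $U_r\ge f_r>0$. Hence $(y_{l+1})_j$ is positive there and nonnegative at $t'$. By (3.3), all the terms $f_{r'}(t')(a_{r'})_j$ are then nonnegative. By Lemma 5.3(1), the term with $r'=r$ is at least $|w_l(t')|$. Thus $(y_l)_j(t')\ge0$, which proves (2).

To prove (3), put $v_0=v-u_L$. Then
$$y_{l+1}=v_0+\sum_{k=l+1}^Lw_k-\sum_{k=l+1}^{L-1}e_{k+1}.$$
Since $\alpha_r$ is Lipschitz, (5.6), (5.8) and Lemma 5.3(2) give
$$
|e_{l+1}|_l\le c_E\Big(\sum_rO_l(\alpha_r\circ v_0)+\sum_{k=l}^L|w_k|_k+\sum_{k=l+1}^{L-1}|e_{k+1}|_k\Big). \tag{5.9}
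$$
The constant $c_E$ depends only on $E$, and not on $\nu$. Choose $\nu$ so that $c_E/(\nu^{3/4}-1)\le\frac12$.

Multiply (5.9) by $h_l^{-3/4}=\nu^{-3(k-l)/4}h_k^{-3/4}$ and take the $\ell_2$ norm in $l$. By Young's inequality, the last sum contributes at most half of the left side. Using (5.7) and (3.4), we obtain
$$\sum_{l<L}h_l^{-3/2}|e_{l+1}|_l^2\lesssim\|v_0\|_V^2+\sum_lh_l^{-3/2}|w_l|_l^2\lesssim\|v\|_V^2+\sum_lh_l^{-3/2}|w_l|_l^2 .$$
As $\nu$ is now fixed, (5.6) bounds the terms of (3) with $l\ge1$. The remaining term is bounded by means of $|e_0|_0\le|v|_0+\sum_{l<L}|e_{l+1}|_l$ and the Cauchy–Schwarz inequality. □

From now on $\nu$ is fixed as in Lemma 5.4.

**Lemma 5.5.** *Let $u$ be the output of the sweep and put $\Delta=-\Psi(u)$. Then $\Delta\ge0$ and, with constants independent of $\Psi$,*
$$\kappa\|u\|_V^2\lesssim\Delta,\qquad -\Psi(v)\lesssim\Delta+\kappa\|v\|_V^2\quad\text{for all }v\in V_L.$$

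*Proof.* At level $l$ put $\Gamma_l=-\sum_{i,r}\min_{\alpha\ge0}\Psi_{ir}(\alpha)\ge0$. At any point, at most one hat function of a given parity is nonzero. Since $\Psi$ is separable and the best of $2R$ choices is made,
$$\Psi(u_l)-\Psi(u_{l-1})+\kappa h_l^{-3/2}\sum_i\alpha_{ir}^2=\sum_i\Psi_{ir}(\alpha_{ir})\le-\frac{\Gamma_l}{4R},$$
where the sums run over the chosen indices. Summing over $l$ gives
$$
\kappa\sum_lh_l^{-3/2}|w_l|_l^2+\sum_l\Gamma_l\lesssim\Delta. \tag{5.10}
$$
The first assertion now follows from (5.7).

Take $z_l,y_l,e_l$ from Lemma 5.4. At level $l$ put $\beta_{ir}=\alpha_r(e_l(ih_l))$, so that $0\le\beta_{ir}\le|e_l(ih_l)|$. On $[0,1]$ we have
$$y_l=(z_{l-1}-u_{l-1})+\sum_{i,r}\beta_{ir}\varphi_{l,i}a_r .$$
At each point $t=k\tau$, every summand is $\sqsubseteq y_l(t)$. For the first summand this follows from Lemma 5.4(1). For the others,
$$\beta_{ir}\varphi_{l,i}(t)a_r\sqsubseteq\varphi_{l,i}(t)\,y_l(ih_l)\sqsubseteq y_l(t).$$
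The last relation holds by Lemma 5.4(2) if $l<L$, and because $t$ is a node if $l=L$.

If $\phi$ is a convex function on $\mathbb R$ and the numbers $d_n$ have a common sign, then
$$\phi\Big(s+\sum_nd_n\Big)-\phi(s)\ge\sum_n\big(\phi(s+d_n)-\phi(s)\big).$$
Apply this to each term of $\Psi$, with base point $u_{l-1}$. We get
$$\Psi(z_l)-\Psi(z_{l-1})\ge\sum_{i,r}\big(\Psi(u_{l-1}+\beta_{ir}\varphi_{l,i}a_r)-\Psi(u_{l-1})\big)\ge-\Gamma_l-R\kappa h_l^{-3/2}|e_l|_l^2.$$
The left sides add up to $\Psi(v)$. Lemma 5.4(3) and (5.10) complete the proof. □

By Lemma 5.2, $H:X\to V_L$ is an isomorphism, and both $H$ and $H^{-1}$ are bounded uniformly in $N$. Introduce the dual barrier function and an error measure:
$$\Phi_\mu(p)=\tfrac12[p-g,H^{-1}(p-g)]+G_\mu(p),$$
$$\mathcal E_\mu(p,\xi)=\Phi_\mu(p)-\min\Phi_\mu+\|\xi-H^{-1}(p-g)\|_X^2 .$$

**Lemma 5.6.** *Fix $0<\gamma<1/c_2$, and then a sufficiently large $\kappa$. There is $\beta<1$, independent of $N$, $\mu$ and $\check\theta$, such that every step of the method satisfies*
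$$\mathcal E_{\mu_{k+1}}(p_{k+1},\xi_{k+1})\le\beta\,\mathcal E_{\mu_{k+1}}(p_k,\xi_k).$$

*Proof.* Omit the indices and mark the new values by $+$. Put $d=\xi-H^{-1}(p-g)$. For $w\in V_L$,
$$
\Phi(p+w)-\Phi(p)=\Psi(w)-[w,d]+\tfrac12[w,H^{-1}w]. \tag{5.11}
$$
Moreover, $d^+=(I-\gamma BH)(d-H^{-1}u)$. The operator $BH$ is self-adjoint on $X$, with spectrum in $[c_1,c_2]$. With $\vartheta=\gamma c_1\in(0,1)$ we therefore have
$$\|d^+\|_X^2\le(1-\vartheta)^2\big(\|d\|_X+\|H^{-1}u\|_X\big)^2\le(1-\vartheta)\|d\|_X^2+O(\|u\|_V^2).$$
Add (5.11) with $w=u$, and use $|[u,d]|\le\frac\vartheta2\|d\|_X^2+O(\|u\|_V^2)$. Since $\|u\|_V^2\lesssim\Delta/\kappa$, for large $\kappa$ we obtain
$$
\mathcal E^+\le\mathcal E-\tfrac12\Delta-\tfrac\vartheta2\|d\|_X^2. \tag{5.12}
$$

Let $p+e$ minimize $\Phi$, and put $\delta=\Phi(p)-\Phi(p+e)$. Strong convexity gives $\|e\|_V^2\lesssim\delta$. Completing the square in (5.11) gives $-\Psi(e)\ge\delta-O(\|d\|_X^2)$. For $0<s\le1$, convexity and Lemma 5.5 yield
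$$s\big(\delta-O(\|d\|_X^2)\big)\le-\Psi(se)\le c_4(\Delta+\kappa s^2\delta),$$
with a constant $c_4\ge1$. Take $s=1/(2c_4\kappa)$. Then $\delta\lesssim\kappa\Delta+\|d\|_X^2$, and so $\mathcal E\lesssim\kappa(\Delta+\|d\|_X^2)$. Inserting this in (5.12) proves the lemma. □

## 6. PROOF OF THE MAIN RESULTS

*Proof of Theorem 4.1.* Let $\hat\eta$ be optimal and put $\rho=\theta^0+S\hat\eta-\check\theta$, extended by zero for $t\notin(0,1)$. Its norm in $L_2(\mathbb R;W_2^1(\Omega))$ is $O(1)$. By (2.2), $(\rho,S\eta)=\int_0^1\langle f|q\rangle\,dt$, where
$$f(t)=\sum_nb_n\lambda_n\int_t^\infty e^{-\lambda_n(s-t)}(\rho(s),\psi_n)\,ds,\qquad t\in\mathbb R.$$
Let $\mathcal F$ denote the unitary Fourier transform in time. The transform of the $n$-th term is $b_n\lambda_n(\mathcal F\rho(\omega),\psi_n)/(\lambda_n-i\omega)$. By (5.2) with $\Lambda=1+|\omega|$, the series converges in $L_2(\mathbb R)$ and
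$$|\mathcal Ff(\omega)|\lesssim(1+|\omega|)^{-1/2}\|\mathcal F\rho(\omega)\|_{W_2^1}.$$
Hence $\|f\|_{W_2^{1/2}(\mathbb R)}\lesssim1$.

Put $p(t)=\int_t^\infty f$, so that $p=0$ on $[1,\infty)$. Then
$$
J(\eta)-\hat J=2\int_0^1\langle p|\eta-\hat\eta\rangle\,dt+\|S(\eta-\hat\eta)\|^2. \tag{6.1}
$$
Optimality implies $\hat\eta_j=-K_j\operatorname{sign}p_j$ almost everywhere on $\{p_j\ne0\}$.

As in [10], let $\eta\in\mathcal U_N$ consist of the averages of $\hat\eta$ over the intervals $[k\tau,(k+1)\tau]$. The primitive of $\eta-\hat\eta$ is $O(\tau)$, so the last term of (6.1) is $O(\tau^2)$.

Fix $j$. On a closed grid interval that contains no zero of $p_j$ we have $\eta_j=\hat\eta_j$. On an interval $I$ that contains a zero,
$$\Big|\int_Ip_j(\eta_j-\hat\eta_j)\,dt\Big|\le2K_j\tau\int_I|f_j|\,dt.$$
It suffices to show that the sum of $\int_I|f_j|$ over these intervals is $O(\tau^{1/2})$. We treat even and odd $k$ separately.

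Cutting the Fourier transform at $|\omega|=1/\tau$, write $f_j=f^\flat+f^\sharp$, where $\|(f^\flat)'\|\lesssim\tau^{-1/2}$ and $\|f^\sharp\|\lesssim\tau^{1/2}$. Let $I_1,\dots,I_M$ be the intervals of one parity that contain zeros, in increasing order. Choose zeros $t_i\in I_i$ and put $t_{M+1}=2$.

Then $t_{i+1}-t_i\ge\tau$, and $f_j$ has mean zero on $[t_i,t_{i+1}]$. So at some point of this interval, $|f^\flat|\le\tau^{-1}\int_{t_i}^{t_{i+1}}|f^\sharp|$. With $I_i^+=I_i\cup[t_i,t_{i+1}]$ it follows that
$$\int_{I_i}|f_j|\le2\int_{I_i^+}|f^\sharp|+\tau\int_{I_i^+}|(f^\flat)'| .$$
The sets $I_i^+$ lie in $[0,2]$, and almost every point belongs to at most two of them. The sum over $i$ is therefore $O(\|f^\sharp\|+\tau\|(f^\flat)'\|)=O(\tau^{1/2})$. □

*Proof of Theorem 4.2.* Choose the parameters as in Lemmas 5.4 and 5.6.

*Accuracy.* Put $\tilde p=g+H\bar\eta$. By convexity, for every $\zeta\in\mathcal U_N$,
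$$J(\bar\eta)-J(\zeta)\le[\tilde p,\bar\eta-\zeta]\le[\tilde p,\bar\eta]+G_0(\tilde p).$$
The stopping test, Theorem 4.1 and the choice of $N$ thus give $J(\bar\eta)-\hat J<\varepsilon$.

*Number of iterations.* Lemma 5.2 implies $\|g\|_V\lesssim1$. Hence $\mathcal E_1(0,0)\lesssim1$ and
$$\|p-g\|_V^2\lesssim\Phi_\mu(p)\le\mathcal E_\mu(p,\xi)+\Phi_\mu(0)\lesssim1+\mathcal E_\mu(p,\xi).$$
Let $\mu'\le\mu\le1$. Then $\min\Phi_{\mu'}\ge\min\Phi_\mu$, and the second inequality in (3.6) gives
$$1+\mathcal E_{\mu'}(p,\xi)\le\big(1+O(\sqrt\mu)\big)\big(1+\mathcal E_\mu(p,\xi)\big).$$
The product of these factors over $\mu=1,\frac12,\frac14,\dots$ converges, and the corrector does not increase $\mathcal E$. So after $O(\ln(1/\varepsilon))$ steps we have $\mu=\varepsilon/(4m)$ and $\mathcal E_\mu=O(1)$. From then on $\mu$ is constant, and $\mathcal E_\mu$ decreases geometrically by Lemma 5.6.

The gradient of $\Phi_\mu$ is $H^{-1}(p-g)-\Pi\eta^{\mu,p}$, and its Lipschitz constant is $O(1/\mu)$. At the current iterate, therefore,
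$$\|p-\tilde p\|_V^2=\|H\nabla\Phi_\mu(p)\|_V^2\lesssim\mathcal E_\mu/\mu .$$
The first inequality in (3.6) now gives
$$[\tilde p,\bar\eta]+G_0(\tilde p)\le m\mu+O(\|p-\tilde p\|_V)\le\varepsilon/4+O\big((\mathcal E_\mu/\varepsilon)^{1/2}\big).$$
The test is passed once $\mathcal E_\mu$ falls below a fixed multiple of $\varepsilon^3$. This takes $O(\ln(1/\varepsilon))$ further steps.

*Cost of a sweep.* If $\Psi_{ir}'(0)\ge0$, take $\alpha_{ir}=0$. Otherwise put $\alpha^0=-h_l^{3/2}\Psi_{ir}'(0)/(2\kappa)$. Since
$$2\kappa h_l^{-3/2}\le\Psi_{ir}''\le2\kappa h_l^{-3/2}+O(1/\mu),$$
the minimizer $\alpha^*$ satisfies $\mu\alpha^0\lesssim\alpha^*\le\alpha^0$. Bisection on the integer $n\ge0$ finds the largest $\alpha=2^{-n}\alpha^0$ with $\Psi'_{ir}(\alpha)\le0$ in $O(\ln\ln(1/\varepsilon))$ evaluations. Then $\alpha^*/2\le\alpha\le\alpha^*$, and convexity gives $\Psi_{ir}(\alpha)\le\frac12\Psi_{ir}(\alpha^*)$.

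By (3.5), one evaluation of $\Psi_{ir}$ or $\Psi'_{ir}$ costs $O(h_l/\tau)$ operations. A sweep thus costs $O(N\ln N\ln\ln(1/\varepsilon))$.

*Cost of $B$ and $H$.* In the notation of the proof of Lemma 5.2, $\xi=Bp$ is determined by $\bar q=-\sum_lh_l^{-1/2}D_lp'$. Computing it takes $O(N)$ operations.

Put $\mathcal W(t)=\sum_n\lambda_n^{-1}e^{-\lambda_nt}b_nb_n^{\top}$. By (2.2), the kernel of $S^*S$ is
$$\sum_nb_nb_n^\top\int_{\max(s,t)}^1(1-e^{-\lambda_n(t'-s)})(1-e^{-\lambda_n(t'-t)})\,dt',$$
which equals
$$
\Big(1-\frac{s+t+|s-t|}2\Big)\sum_nb_nb_n^\top-\mathcal W(0)+\mathcal W(1-s)+\mathcal W(1-t)-\frac{\mathcal W(|s-t|)+\mathcal W(2-s-t)}2. \tag{6.2}
$$
Integrate over products of grid intervals. The matrix of $H$ is then seen to be the sum of a block Toeplitz matrix, a block Hankel matrix and a matrix of rank at most $2m$. It is described by $O(N)$ numbers, and the fast Fourier transform applies it in $O(N\ln N)$ operations.

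Since $N=O(\varepsilon^{-2/3})$, multiplying the cost of an iteration by the number of iterations completes the proof. □

*Proof of Theorem 4.3.* Fix $a\in E\setminus\{0\}$ so small that $\theta^0+f(t)Za\in\mathcal T$ for every continuous $f$ with $|f|\le1$. Divide $[0,1]$ into $2k$ equal intervals, and consider linear combinations $f$ of the tents of height one on these intervals.

Impose any $k$ homogeneous linear conditions on $f$. The coefficient vectors in $[-1,1]^{2k}$ that satisfy them form a polytope. A vertex of this polytope has at least $k$ coordinates of modulus one. The corresponding function satisfies
$$|f|\le1,\qquad|f'|\le4k,\qquad\|f\|^2\ge\tfrac16 .$$
Extend $f$ by zero. Since $\int\omega^2|\mathcal Ff|^2\,d\omega\le16k^2$, we have $\int_{|\omega|\le14k}|\mathcal Ff|^2\,d\omega\ge\frac1{12}$. By (2.2), Plancherel's theorem and (5.1),
$$\big(S(f'a),fZa\big)=\int_{\mathbb R}\sum_n\frac{\lambda_n^2\langle b_n|a\rangle^2}{\lambda_n^2+\omega^2}\,|\mathcal Ff(\omega)|^2\,d\omega\gtrsim k^{-1/2}.$$
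Also $\|S(f'a)\|\lesssim\|f\|\le1$.

Let $J_\pm$ and $\hat J_\pm$ correspond to the targets $\theta^0\pm fZa$. Then
$$
J_\pm(\eta)-J_\pm(0)=\|S\eta\|^2\mp2(S\eta,fZa). \tag{6.3}
$$
For a small $s>0$ independent of $k$, the controls $\pm sk^{-1}f'a$ are admissible. For them, the right side of (6.3) is at most $O(s^2k^{-2})-c_5sk^{-3/2}$, with $c_5>0$. Decreasing $s$ if necessary, we obtain
$$
J_\pm(0)-\hat J_\pm\ge c_*k^{-3/2}. \tag{6.4}
$$

For (1), impose the conditions $(S\eta,fZa)=0$ for $\eta$ in a basis of $\mathcal H$. By (6.3), $\inf_{\mathcal H}J_+=J_+(0)$, and (6.4) applies.

For (2) we use the usual adversary argument [16]. Run the algorithm on the target $\theta^0$, and require that the functionals it evaluates vanish on $fZa$. The algorithm then returns the same control $\eta$ for both targets $\theta^0\pm fZa$. By (6.3), $J_\pm(\eta)\ge J_\pm(0)$ for at least one sign, and (6.4) completes the proof. □

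## 7. TRACKING PROBLEM. AN EXAMPLE

The rod considered in [10] satisfies $\theta_t=\theta_{xx}$ on $(0,\pi)\times(0,10)$. Both ends are held at one temperature, whose rate of change is at most one. After rescaling time we have $C=10$, $c=0$, $m=1$, $Q_1=1$ and $K_1=10$.

Here $\lambda_n=10n^2$, with $b_n^2=8/(\pi n^2)$ for odd $n$ and $b_n=0$ for even $n$. For $a=1$ the sum in (5.1) is asymptotic to $(10/\Lambda)^{1/2}$ as $\Lambda\to\infty$. The elementary vectors are $\pm1$, so the sweep tries to raise or to lower each hat function. All four targets tested in [10] belong to $V_2^{1,0}\cap L_\infty(Q_T)$, and Theorems 4.1 and 4.2 apply to them.

Table 3 compares the proved bounds. These are asymptotic statements: the constants have not been optimized, and no numerical comparison is claimed.

**Table 3. Bounds for accuracy $\varepsilon$.**

| | [10] | Theorem 4.2 |
|---|---|---|
| Time steps $N$ | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-2/3})$, sharp over $\mathcal T$ |
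| Iterations | $O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ | $O(\ln(1/\varepsilon))$ |
| One iteration | Newton system of order $mN+1$ | $O(N\ln N\ln\ln(1/\varepsilon))$ operations |
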